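\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\ellmax}{\ell_{\max}}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}

\title{A Simpler Analysis of Counting Distinct Elements\\ Under Person-Level Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the algorithm of Knop and Steinke for privately counting distinct elements when nothing limits how many elements one person holds. It selects a contribution bound and then adds noise proportional to that bound. The main work in the original analysis is to show that the selected bound is not too large.

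We show that this step is unnecessary. For each candidate bound, we multiply the probability of selecting it by the probability that it then yields a poor answer, and the exponents cancel. The resulting proof is short, uses no earlier theorem about differential privacy, and gives a stronger guarantee for the same algorithm.
\end{abstract}

\section{Introduction}

How many different words appear in a collection of private messages? Any one author might supply arbitrarily many words that nobody else uses. Thus no fixed amount of noise added to the exact answer will provide differential privacy (DP) \cite{DMNS06}.

Formally, a dataset $D=(u_1,\cdots,u_n)$ lists a finite subset $u_i$ of a universe $\Omega$ for each person $i\in[n]$. Its size is $|D|:=\sum_i|u_i|$, and its distinct count is $\DC(D):=\left|\bigcup_i u_i\right|$. We want a private estimate that rarely exceeds $\DC(D)$ and rarely falls far below it.

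Knop and Steinke \cite{KS23} base their solution on the truncated counts
\begin{equation}\label{eq:dcl}
  \DC(D;\ell):=\max\left\{\Big|\bigcup_{i\in[n]}v_i\Big| \;:\; v_i\subseteq u_i \text{ and } |v_i|\le\ell \text{ for all } i\right\}\le\DC(D).
\end{equation}
They compute these by bipartite matching, select $\hat\ell\in[\ellmax]$ with the Generalized Exponential Mechanism (GEM) of Raskhodnikova and Smith \cite{RS15}, and release a shifted, noisy version of $\DC(D;\hat\ell)$. Algorithm~\ref{alg} is their algorithm, with its call to GEM (at privacy level $\varepsilon/2$) written out.

\begin{algorithm}[ht]
\caption{\textsc{DPDistinctCount}$(D;\ellmax,\varepsilon,\beta)$ \cite[Algorithms 1 and 3]{KS23}}\label{alg}
\begin{algorithmic}[1]
\For{$\ell\in[\ellmax]$}
  \State Form a bipartite graph $G_\ell$ by joining $\min\{\ell,|u_i|\}$ copies of each person $i$ to all of $u_i$.
  \State $m_\ell\gets$ the size of a maximum matching in $G_\ell$. \Comment{Use \cite{HK73}.}
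  \State $q_\ell\gets m_\ell-\frac{2\ell}{\varepsilon}\log\frac1{2\beta}$.
\EndFor
\State $t\gets\frac4\varepsilon\log\frac{\ellmax}{\beta}$.
\State $\displaystyle s_\ell\gets\min_{j\in[\ellmax]}\frac{(q_\ell-t\ell)-(q_j-tj)}{\ell+j}$ for each $\ell\in[\ellmax]$.\label{line:s}
\State Draw $\hat\ell$ with $\mathbb{P}[\hat\ell=\ell]=e^{\varepsilon s_\ell/4}/Z$, where $Z=\sum_{k\in[\ellmax]}e^{\varepsilon s_k/4}$.
\State \Return $(\hat\ell,\hat\nu)$, where $\hat\nu\gets q_{\hat\ell}+\Lap(2\hat\ell/\varepsilon)$.
\end{algorithmic}
\end{algorithm}

\subsection{Our Contributions}

We give a simpler proof of the main theorem of \cite{KS23}, in the following stronger form.

\begin{theorem}[Theoretical Guarantees of Algorithm~\ref{alg}]\label{thm:main}
For every $\varepsilon>0$, $\beta\in(0,\frac12)$, and $\ellmax\in\mathbb{N}$, the following hold.
\begin{itemize}
\item \textbf{Privacy:} The randomized map $D\mapsto(\hat\ell,\hat\nu)$ is $\varepsilon$-DP.
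\item \textbf{Lower bound:} On every dataset $D$, we have $\pr{\hat\nu\le\DC(D)}\ge1-\beta$.
\item \textbf{Upper bound:} On every dataset $D$, we have
\begin{equation}\label{eq:upper}
  \pr{\hat\nu\ge\max_{\ell\in[\ellmax]}\left(\DC(D;\ell)-\frac{10\ell}{\varepsilon}\log\frac{\ellmax}{\beta}\right)}\ge1-\beta.
\end{equation}
\item \textbf{Computational efficiency:} The algorithm takes $O(|D|^{1.5}\cdot\ellmax^2)$ time.\footnote{We use the conventions implicit in \cite{KS23}. Real arithmetic, comparing two elements, and drawing a uniform or Laplace sample have unit cost. For the time bound only, empty records are not stored and $|D|\ge1$.}
\end{itemize}
\end{theorem}

Theorem~1.1 of \cite{KS23} differs only in the upper bound. It has $1-2\beta$ in place of $1-\beta$ and $10\ell+18\ell_A^*$ in place of $10\ell$, where $\ell_A^*\in[\ellmax]$ maximizes $\DC(D;\ell)-\frac\ell\varepsilon\log\frac1{2\beta}$. It therefore follows immediately from Theorem~\ref{thm:main}.

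For example, suppose nobody holds more than $\ell_*\in[\ellmax]$ elements. Then $\DC(D;\ell_*)=\DC(D)$, so
\[
  \pr{\DC(D)\ge\hat\nu\ge\DC(D)-\frac{10\ell_*}{\varepsilon}\log\frac{\ellmax}{\beta}}\ge1-2\beta.
\]
The corresponding statement \cite[Equation~(8)]{KS23} has constant $28$ and probability $1-3\beta$.

\paragraph{The original argument.}
Knop and Steinke invoke the utility theorem for GEM and take a union bound with a tail bound for the noise. This leaves an error term proportional to the random variable $\hat\ell$, about which that theorem says nothing. To control it, they introduce the auxiliary optimum $\ell_A^*$ and bound $\DC(D;\cdot)$ by a line through that point. They then use the GEM guarantee a second time, tune the slope of the line, solve for $\hat\ell$, and substitute back.

\paragraph{Multiplying the two probabilities.}
We never bound $\hat\ell$. The output falls below a target $\tau$ only if some candidate $\ell$ is selected \emph{and} its noisy score is below $\tau$. For the right target, the definition of the algorithm directly gives
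\[
  \mathbb{P}[\hat\ell=\ell]\le\frac{\beta}{\ellmax}\cdot e^{\varepsilon x/4}
  \qquad\text{and}\qquad
  \mathbb{P}[\hat\nu<\tau\mid\hat\ell=\ell]\le e^{-\varepsilon x/4},
\]
where $x$ is a rescaling of the margin $q_\ell-\tau$. So each candidate contributes at most $\beta/\ellmax$ to the failure probability, however large its noise. This one multiplication replaces both the GEM utility theorem and the whole argument about $\hat\ell$ and $\ell_A^*$.

\paragraph{The linear-time variant.}
The multiplication is valid for arbitrary real scores $q_\ell$. It therefore also applies to the greedy algorithm of \cite{KS23}, which replaces $m_\ell$ by the size of a maximal matching. That size is at least $m_\ell/2$, so \eqref{eq:upper} holds with $\frac12\DC(D;\ell)$ in place of $\DC(D;\ell)$. This strengthens the upper bound in \cite[Theorem~1.2]{KS23}; we do not revisit the other parts of that theorem.

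Appendix~\ref{sec:proofs} contains the full proof of Theorem~\ref{thm:main}. Its only external ingredient is the running time of the matching subroutine that the algorithm calls.

\section{Related Work}

The closest work is \cite{KS23}, which contains the only earlier proof of the theorem that we know of. The algorithm and the reduction to matching are theirs. Our arguments for privacy, the lower bound, and the running time are condensed versions of theirs. In them we write out the standard privacy calculations for the Laplace mechanism \cite{DMNS06}, the exponential mechanism \cite{MT07}, and GEM \cite{RS15}. The new part is the proof of the upper bound.

That proof builds on the utility analysis of GEM by Raskhodnikova and Smith \cite{RS15}; see also the exposition by Antonova, Laro, McMillan, and Wolf \cite{ALMW25}. From it we take the observation that the best normalized score is zero and the comparison with one fixed candidate. In the notation above, their guarantee amounts to summing the selection probabilities of the candidates with $x<0$. We observe that the same estimate is also useful for $x\ge0$, where the Laplace tail pays for its growth. As a result, the noisy score satisfies the very guarantee that they prove for the noiseless one.

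GEM followed by Laplace noise also appears in node-private graph analysis. For instance, Kalemaj, Raskhodnikova, Smith, and Tsourakakis \cite{KRST23} use it to count connected components, and they too bound the two stages separately. Alternatives to this design include Race-to-the-Top \cite{DFYTM22}, the shifted inverse mechanism \cite{FDY22}, and the random stopping method of Liu and Talwar \cite{LT19}. These are different algorithms, and their analyses do not address Algorithm~\ref{alg}.

\section{Technical Background on Differential Privacy}

We need only two definitions. All logarithms are natural.

\begin{definition}[Differential Privacy \cite{DMNS06}]
Two datasets are \emph{neighbors} if deleting one person's record from one of them gives the other. A randomized algorithm $M$ is $\varepsilon$-DP if $\pr{M(D)\in S}\le e^\varepsilon\cdot\pr{M(D')\in S}$ whenever $D,D'$ are neighbors and $S$ is measurable.
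\end{definition}

\begin{definition}[Laplace Distribution]
For $b>0$, $\Lap(b)$ denotes a fresh sample from the density $z\mapsto\frac1{2b}e^{-|z|/b}$. By integration,
\begin{equation}\label{eq:tail}
  \pr{\Lap(b)>z}=\pr{\Lap(b)<-z}=\tfrac12e^{-z/b}\qquad\text{for all } z\ge0.
\end{equation}
\end{definition}

\appendix
\section{Proofs}\label{sec:proofs}

\begin{lemma}[Matchings and Truncated Counts]\label{lem:matching}
We have $m_\ell=\DC(D;\ell)$, and this value changes by at most $\ell$ between neighbors.
\end{lemma}

\begin{proof}
In \eqref{eq:dcl} we may take the sets $v_i$ to be disjoint, by keeping each element in just one of them. The disjoint choices are exactly those that arise from matchings of $G_\ell$, with $v_i$ the set of elements matched to copies of $i$. Hence $m_\ell=\DC(D;\ell)$. Deleting a person creates no new matching and removes at most $\ell$ edges from any existing one.
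\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Privacy:}
Between neighbors, each $q_\ell$ changes by at most $\ell$, by Lemma~\ref{lem:matching}. So each fraction on line~\ref{line:s} changes by at most $1$, and so does the minimum $s_\ell$. The density of the output at $(\ell,\nu)$ is
\[
  e^{\varepsilon s_\ell/4}\;\cdot\;\frac1Z\;\cdot\;\left(\frac{\varepsilon}{4\ell}\,e^{-\varepsilon|\nu-q_\ell|/(2\ell)}\right).
\]
These three terms change by factors of at most $e^{\varepsilon/4}$, $e^{\varepsilon/4}$, and $e^{\varepsilon/2}$ respectively. Integrating over any set of outputs gives $\varepsilon$-DP.

\medskip\noindent\textbf{Lower bound:}
Condition on $\hat\ell=\ell$. As $m_\ell\le\DC(D)$, the event $\hat\nu>\DC(D)$ requires the noise to exceed $\frac{2\ell}{\varepsilon}\log\frac1{2\beta}$. By \eqref{eq:tail}, the noise does so with probability $\beta$.

\medskip\noindent\textbf{Upper bound:}
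Let $j$ attain the maximum in \eqref{eq:upper}, and set
\[
  \tau:=q_j-2tj
  =\DC(D;j)-\frac{2j}{\varepsilon}\log\frac1{2\beta}-\frac{8j}{\varepsilon}\log\frac{\ellmax}{\beta}
  \ge\DC(D;j)-\frac{10j}{\varepsilon}\log\frac{\ellmax}{\beta}.
\]
It suffices to show $\pr{\hat\nu<\tau}\le\beta$. Fix $\ell\in[\ellmax]$ and write $x:=(q_\ell-\tau)/(\ell+j)$. The $j$th fraction on line~\ref{line:s} equals $x-t$, so $s_\ell\le x-t$. Also $Z\ge1$, because an index $k$ maximizing $q_k-tk$ has $s_k=0$. Thus
\begin{equation}\label{eq:select}
  \mathbb{P}[\hat\ell=\ell]\le e^{\varepsilon(x-t)/4}=\frac{\beta}{\ellmax}\cdot e^{\varepsilon x/4}.
\end{equation}
On the other hand,
\begin{equation}\label{eq:noise}
  \mathbb{P}[\hat\nu<\tau\mid\hat\ell=\ell]=\pr{\Lap(2\ell/\varepsilon)<-(\ell+j)x}\le e^{-\varepsilon x/4}.
\end{equation}
Indeed, if $x\le0$ the right side is at least $1$, and if $x>0$ this follows from \eqref{eq:tail}, since $\frac{\ell+j}{2\ell}\ge\frac14$. Multiplying \eqref{eq:select} by \eqref{eq:noise} and summing over the $\ellmax$ values of $\ell$ gives $\pr{\hat\nu<\tau}\le\beta$.

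\medskip\noindent\textbf{Computational efficiency:}
The Hopcroft--Karp algorithm \cite{HK73} finds a maximum matching in a bipartite graph with $V$ vertices and $E$ edges in time $O((V+E)\sqrt V)$. Each of the $\ellmax$ graphs $G_\ell$ has $V\le2|D|$ and $E\le\ellmax|D|$, so building it and finding the matching takes time $O(|D|^{1.5}\cdot\ellmax)$. The remaining lines take $O(\ellmax^2)$ time in total.
\end{proof}

\end{document}
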